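# One Score, Many Thresholds: Sharp Limits of Synthetic Augmentation before Fair Post-Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

A common fairness pipeline augments the group–label cells of a training set, fits one group-blind score, and then gives each group its own threshold. We ask which augmentation best prepares the score for this last step, and how close it comes to the best group-blind score.

Suppose that some group-blind score, with group-specific thresholds, satisfies Equal Opportunity across $k$ groups with error $\epsilon$. For two groups, full balancing achieves error $O(\sqrt\epsilon)$, and no allocation improves this order in the worst case. For three or more groups, full balancing can have error $\frac12-\frac1k$ even when $\epsilon=0$, and the optimal order is attained by an exponentially unbalanced allocation. With generator error $\epsilon_{\rm syn}$ and a training set at most $B$ times the fully balanced one, the best worst-case error is
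$$(\epsilon+\epsilon_{\rm syn})^{1/k}+B^{-1/(k-2)}$$
up to absolute constants. The excess cross-entropy of a trained score also enters through a $k$-th root, and this is sharp. For fixed $\epsilon\in(0,1/4]$ and growing $k$, the best allocation is only $\Theta(1/\log k)$ better than guessing in the worst case, even with exact generators and unlimited data.

## 1 Introduction

Group-specific thresholding is a standard way to enforce Equal Opportunity, the requirement that all groups have the same true positive rate (Hardt et al., 2016). It is optimal when applied to the regression function of the label on the features *and the group* (Hardt et al., 2016; Menon and Williamson, 2018), and it is hard to beat empirically (Cruz and Hardt, 2024). Woodworth et al. (2017) showed that it can fail after training with an unsuitable loss or a restricted model class. Dwork et al. (2018) and Lipton et al. (2018) studied what is lost when the whole classifier must ignore the group.

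A second literature changes the training distribution, usually by resampling the group–label cells (Kamiran and Calders, 2012). Reweighting the classes shifts the decision threshold (Elkan, 2001), and Zeng et al. (2024) used resampling to reach Bayes-optimal fair classifiers. Ma, Zhang and Zhang (2026) developed a theory of cellwise synthetic augmentation for a score that does not see the group. They analyzed full balancing with imperfect generators, and proposed an algorithm, ACASA, that selects an allocation by its Equal Opportunity gap at a common threshold.

The two approaches meet in Remark 3 and Section 7 of Ma et al. (2026), where the group-blind score is thresholded separately in each group. The authors suggest that augmentation helps because it leaves less disparity to remove. They also observe on real data that full balancing can end up less accurate than no augmentation. Their theory covers only the common threshold, which leaves a natural question:

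> *If group-specific thresholds will be applied afterwards, which allocation should be used, and does it recover the accuracy of the best group-blind score?*

The question is about ranking, since one score must order the individuals of every group well. The closest work we know is that of Lukasik et al. (2025), who characterize optimal rankings for several labels on one common feature distribution, and Sakata and Fukuchi (2026), who train group-specific representations with later thresholding in mind. Neither compares cell allocations with the best shared score, and we know of no earlier bound for this comparison.

### 1.1 Our Contributions

We determine the worst-case error of the pipeline up to absolute constants, without margin, smoothness or boundary conditions. Full balancing is rate-optimal for two groups and fails for three. Its replacement is an explicit *ladder allocation*, in which the prevalence odds grow geometrically across the groups. Our matching lower bounds allow the allocation and thresholds to be chosen with full knowledge of the distribution, so they apply to every search procedure, including ACASA. With three or more groups, three kinds of error enter through a sharp $k$-th root: those of the best score, of the generator and of training. When $k$ is much larger than $\log(1/\epsilon)$, every allocation can be nearly useless. We find the exact order of the remaining advantage over guessing for fixed $\epsilon$, and its order up to a doubly logarithmic factor in general.

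### 1.2 Organization

Section 2 defines the pipeline and its benchmark. Section 3 treats full balancing. Section 4 introduces the ladder allocation and proves its optimality. Section 5 considers many groups, and Section 6 discusses the scope of the results. All proofs are in the Appendix.

## 2 Problem Setup

**Groups and cells.** Let $S\in[k]=\{1,\dots,k\}$ be the group, with $k\ge2$. Let $Y\in\{0,1\}$ be the label, and let $X$ take values in a standard Borel space. The $2k$ cells are written $s+$ and $s-$. Under $P$, cell $c$ has probability $p_c>0$ and feature distribution $P_c$. Put $p^*=\max_cp_c$. Logarithms are natural, and $c_0,C$ denote positive absolute constants.

**Cellwise synthetic augmentation.** We use the model of Ma et al. (2026) with $k$ groups. Each cell has a generator with $d_{\rm TV}(P_{{\rm syn},c},P_c)\le\epsilon_{\rm syn}$. An allocation $\mathbf a=(a_c)\ge0$ gives cell $c$ the measure
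$$\mu_c=p_cP_c+a_cP_{{\rm syn},c},\qquad\text{of mass }\zeta_c=p_c+a_c .$$
Normalizing gives the training distribution $\overline P_{\mathbf a}$, whose group-blind regression function is $\eta_{\mathbf a}(x)=\overline P_{\mathbf a}(Y=1\mid X=x)$. The *size* of $\mathbf a$ is $\sum_c\zeta_c/(2kp^*)$. Full balancing sets every $\zeta_c=p^*$ and has size one.

**Threshold rules.** A score is a measurable real function $R$ of $x$ alone. A threshold rule accepts a member of group $s$ with probability $\psi_s(R(x))$, where $\psi_s:\mathbb R\to[0,1]$ is nondecreasing. Its *cell errors* are the false negative rates ${\rm FNR}_s=1-{\rm TPR}_s$ and the false positive rates ${\rm FPR}_s$, evaluated under $P$. Its balanced error is
$${\rm Err}=\frac1{2k}\sum_s({\rm FNR}_s+{\rm FPR}_s)=\frac12-\frac1{2k}\sum_s({\rm TPR}_s-{\rm FPR}_s).\tag{1}$$
The rule satisfies Equal Opportunity (EO) if all ${\rm TPR}_s$ agree. Let ${\rm Err}^{\rm EO}(R)$ be the infimum of (1) over the threshold rules for $R$ that satisfy EO.

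**Benchmark.** No single score can serve two groups that rank the features in opposite orders. We therefore compare the pipeline with classifiers of the form it deploys. Let $\mathcal P_k(\epsilon)$ contain the distributions for which *some* score has an EO threshold rule with error at most $\epsilon$. For $B\in[1,\infty]$, define
$$W_k(\epsilon,\epsilon_{\rm syn},B)=\sup_{P\in\mathcal P_k(\epsilon),\ \text{generators}}\ \ \inf_{{\rm size}(\mathbf a)\le B}{\rm Err}^{\rm EO}(\eta_{\mathbf a}),$$
and write $W_k(\epsilon)=W_k(\epsilon,0,\infty)$.

## 3 How Full Balancing Fails after Thresholding

**Proposition 1 (Full balancing).** *With exact generators, the largest value of ${\rm Err}^{\rm EO}$ for the full-balance score over $\mathcal P_k(0)$ is exactly $\frac12-\frac1k$.*

In the extremal example, the positives of group $s$ have $X=s$ and its negatives have $X=s-1$. The feature itself is a perfect score. Full balancing replaces it by a score equal to $1/2$ on $\{1,\dots,k-1\}$.

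At the common threshold $1/2$, this score gives every group a true positive rate of one. It is therefore exactly fair before post-processing, yet carries no information for $k-2$ of the groups. A small disparity before thresholding does not imply a small error afterwards.

## 4 Ladder Allocation and Minimax Theory

### 4.1 The Ladder Allocation

Let $O_{sr}=1-d_{\rm TV}(P_{{\rm syn},s+},P_{{\rm syn},r-})$ be the overlap between the synthetic positives of group $s$ and the synthetic negatives of group $r$.

**Algorithm 1 (Ladder allocation with ratio $M>1$).**

1. Order the groups from last to first. At each step, pick a remaining group $s$ that minimizes $\max_rO_{sr}$, where $r$ runs over the other remaining groups. Relabel the groups $1,\dots,k$ in the resulting order.
2. Put $u_s=M^{\min(s,k-1)-1}$ and $v_s=u_{k+1-s}$. Augment to $\zeta_{s+}=p^*u_s$ and $\zeta_{s-}=p^*v_s$.
3. Train a group-blind score $f$ on $\overline P_{\mathbf a}$.

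The size is at most $M^{k-2}$. For $k=2$, the allocation is full balancing.

Group $s$ will be thresholded near the odds $M^{2s-k-1}$. At this threshold, a cell that could mislead group $s$ is either lighter by a factor of at least $M$, or rarely overlaps the affected cell of that group. Cells of the first kind cost about $1/M$. Cells of the second kind cost about $M^{k-1}\epsilon$. Equating the two costs produces the $k$-th root.

We measure training quality by the excess cross-entropy
$$\mathcal E_{\mathbf a}(f)=\mathbb E_{\overline P_{\mathbf a}}\,{\rm KL}\bigl({\rm Ber}(\eta_{\mathbf a}(X))\,\|\,{\rm Ber}(f(X))\bigr).$$

**Theorem 1 (Ladder guarantee).** *Let $P\in\mathcal P_k(\epsilon)$, and let $\rho\in(0,1/54]$ satisfy $\rho^k\ge\epsilon+\epsilon_{\rm syn}+\epsilon_{\rm fit}$. Run Algorithm 1 with $M=1/(2\rho)$. If $\mathcal E_{\mathbf a}(f)\le\epsilon_{\rm fit}$, then $f$ has an EO threshold rule with every cell error at most $27\rho$.*

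*Thresholds can also be chosen from $n$ fresh real positives per group. With $\alpha=\sqrt{\log(2k/\delta)/(2n)}$ and probability at least $1-\delta$, the true positive rates then differ by at most $2\alpha$, and every cell error is at most $27\rho+2\alpha$.*

Because every cell error is controlled, the bound also holds for the ordinary error under $P$.

### 4.2 Minimax Lower Bound

**Theorem 2 (Worst-case error).** *Let $\epsilon,\epsilon_{\rm syn}\in[0,1/2]$ and $B\in[1,\infty]$. For $k\ge3$,*
$$\frac{\rho}{1400}\le W_k(\epsilon,\epsilon_{\rm syn},B)\le27\rho,\qquad \rho:=\max\Bigl\{(\epsilon+\epsilon_{\rm syn})^{1/k},\ B^{-1/(k-2)}\Bigr\}.$$
*For $k=2$,*
$$\frac{\sqrt\epsilon}{1400}\le W_2(\epsilon,\epsilon_{\rm syn},B)\le27\sqrt{\epsilon+\epsilon_{\rm syn}},$$
*and full balancing achieves the upper bound. The lower bounds remain true if the pipeline need not satisfy EO.*

For $k\ge3$, guaranteeing error $\varphi$ requires generator error at most $(C\varphi)^k$ and size at least $(c_0/\varphi)^{k-2}$, even when a perfect score exists. By comparison, for two groups at a common threshold, generator error enters Theorem 3 of Ma et al. (2026) through a square root and their Theorem 4 linearly.

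### 4.3 From Population Scores to Trained Scores

The dependence on training error in Theorem 1 is also sharp.

**Theorem 3 (Training error).** *For $k\ge2$ and $\epsilon_{\rm fit}\in(0,1]$, there is $P\in\mathcal P_k(0)$ with the following property. With exact generators, every allocation $\mathbf a$ admits a score $f$ with $\mathcal E_{\mathbf a}(f)\le\epsilon_{\rm fit}$, all of whose threshold rules have error at least $\epsilon_{\rm fit}^{1/k}/1400$.*

Thus the square root in the usual comparison of cross-entropy with classification error (Bartlett et al., 2006) becomes a $k$-th root. An excess cross-entropy of order $1/n$ certifies only an error of order $n^{-1/k}$.

## 5 When No Allocation Succeeds

Set $\tau=k/\log(1/\epsilon)$. Theorem 2 says that $W_k(\epsilon)$ is of order $e^{-1/\tau}$. For large $\tau$, the informative quantity is instead the advantage over guessing.

**Theorem 4 (Many groups).** *For $k\ge2$ and $\epsilon\in(0,1/4]$,*
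$$\frac{c_0}{\log(2+\tau)}\le\frac12-W_k(\epsilon)\le C\,\frac{\min\{\log(1/\epsilon),\ \log\log(16+\tau)\}}{\log(2+\tau)} .$$
*The upper bound remains true if the pipeline may use arbitrary measurable maps $\psi_s$ into $[0,1]$ and need not satisfy EO.*

For fixed $\epsilon$, it follows that $\frac12-W_k(\epsilon)=\Theta(1/\log k)$. With enough groups, one shared score can be exactly fair and 99.9% accurate while every allocation, followed by any group-specific recalibration, stays below 51% balanced accuracy.

Theorems 2 and 4 together locate the transition. Along any sequence of pairs $(k,\epsilon)$ with $\epsilon\in(0,1/4]$,
$$W_k(\epsilon)\to0\iff \frac{k}{\log(1/\epsilon)}\to0,\qquad W_k(\epsilon)\to\frac12\iff\frac{k}{\log(1/\epsilon)}\to\infty .$$

The logarithm has a classical source. Dyadic decomposition and the Hilbert kernel give the upper and lower bounds for triangular truncation of matrices (Kwapień and Pełczyński, 1970). Charikar et al. (2007) found a similar gap between orderings and cuts. We borrow both devices. The additional work is to construct distributions under which *every* allocation's score reveals very little about the best score.

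## 6 Discussion

Group-specific thresholds change what augmentation should aim for. With two groups, full balancing has a distribution-free guarantee of optimal order. With more groups, it can erase the ranking, and deliberate prevalence imbalance restores it. The price is exponential in the number of groups.

These are worst-case results, and we have not optimized the constants or run experiments. They concern the regression function and scores close to it in cross-entropy, so a badly misspecified linear model may behave differently. Two gaps remain. For $k=2$ we prove no lower bound in terms of $\epsilon_{\rm syn}$. When $\epsilon\to0$ and $\tau\to\infty$ together, the two sides of Theorem 4 differ by a factor of order at most $\log\log\tau$.

## References

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74.

Bañuelos, R. and Kwaśnicki, M. (2019). On the $\ell^p$-norm of the discrete Hilbert transform. *Duke Math. J.* 168.

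Bartlett, P., Jordan, M. and McAuliffe, J. (2006). Convexity, classification, and risk bounds. *JASA* 101.

Charikar, M., Makarychev, K. and Makarychev, Y. (2007). On the advantage over random for maximum acyclic subgraph. *FOCS*.

Cruz, A. and Hardt, M. (2024). Unprocessing seven years of algorithmic fairness. *ICLR*.

Dwork, C., Immorlica, N., Kalai, A. and Leiserson, M. (2018). Decoupled classifiers for group-fair and efficient machine learning. *Conference on Fairness, Accountability and Transparency*.

Elkan, C. (2001). The foundations of cost-sensitive learning. *IJCAI*.

Hardt, M., Price, E. and Srebro, N. (2016). Equality of opportunity in supervised learning. *NeurIPS*.

Kamiran, F. and Calders, T. (2012). Data preprocessing techniques for classification without discrimination. *Knowl. Inf. Syst.* 33.

Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.* 34.

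Lipton, Z., McAuley, J. and Chouldechova, A. (2018). Does mitigating ML's impact disparity require treatment disparity? *NeurIPS*.

Lukasik, M. et al. (2025). Bipartite ranking from multiple labels: On loss versus label aggregation. arXiv:2504.11284.

Ma, Z., Zhang, K. and Zhang, A. R. (2026). Synthetic data augmentation for fairness under data imbalance: Theory and adaptive allocation. arXiv:2611.14870.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

Menon, A. and Williamson, R. (2018). The cost of fairness in binary classification. *Conference on Fairness, Accountability and Transparency*.

Sakata, M. and Fukuchi, K. (2026). Fair classification with efficient and post-hoc controllable fairness-accuracy trade-off. arXiv:2606.28097.

Woodworth, B., Gunasekar, S., Ohannessian, M. and Srebro, N. (2017). Learning non-discriminatory predictors. *COLT*.

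Yano, S. (1951). Notes on Fourier analysis XXIX: An extrapolation theorem. *J. Math. Soc. Japan* 3.

Zeng, X., Cheng, G. and Dobriban, E. (2024). Bayes-optimal fair classification with linear disparity constraints via pre-, in-, and post-processing. arXiv:2402.02817.

## Appendix A. Proofs

### A.1 Proof of Theorems and Propositions

We write $\wedge$ for the minimum and use $x\wedge(y+z)\le x\wedge y+x\wedge z$ for nonnegative numbers. Two lemmas are needed throughout.

**Lemma 1 (Nested sets).** *If $P\in\mathcal P_k(\epsilon)$, then after relabeling the groups there are sets $H_1\supseteq\dots\supseteq H_k$ with $\sum_s[P_{s+}(H_s^c)+P_{s-}(H_s)]\le2k\epsilon$.*

**Lemma 2 (Equalizing).** *Fix a score and a threshold rule.*

*(a) If all cell errors are at most $\varphi<1$, some EO threshold rule for the same score has this property too.*

*(b) Some EO threshold rule for the same score has, in each group, a value of ${\rm TPR}_s-{\rm FPR}_s$ at least half the positive part of the original value.*

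#### Proof of Proposition 1

Take the sets of Lemma 1 with $\epsilon=0$, and let $\eta$ be the full-balance score. Almost surely, all positives lie in $H_1$ and no negatives lie in $H_k$. Hence $\eta=0$ on the negatives of group $1$, and $\eta=1$ on the positives of group $k$. Also $\eta>0$ on positives and $\eta<1$ on negatives almost surely.

So $\mathbf 1\{\eta>0\}$ is perfect for group $1$, and $\mathbf 1\{\eta\ge1\}$ is perfect for group $k$. Accept everyone in the other groups. This rule satisfies EO and has error $(k-2)/(2k)$.

In the example of Section 3, both cells of each group $2,\dots,k-1$ receive the score $1/2$. For these groups ${\rm FNR}_s+{\rm FPR}_s=1$ under every rule, which gives the matching lower bound. ∎

#### Proof of Theorem 1

**Step 1: the order.** In the order of Lemma 1, for $r\le s$,
$$1-d_{\rm TV}(P_{s+},P_{r-})\le P_{s+}(H_s^c)+P_{r-}(H_s)\le2k\epsilon,$$
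because $H_s\subseteq H_r$. Thus $O_{sr}\le2k\epsilon+2\epsilon_{\rm syn}$ for $r\le s$. At each step of Algorithm 1, the remaining group that comes last in this order meets the bound, so the selected group does too. The same inequalities therefore hold in the algorithm's order, which we now use.

Let $Q_c=\mu_c/\zeta_c$, with density $g_c$ with respect to a common dominating measure. It is within $\epsilon_{\rm syn}$ of both $P_c$ and $P_{{\rm syn},c}$. Hence
$$\int g_{s+}\wedge g_{r-}\le2k\epsilon+4\epsilon_{\rm syn}\le2k(\epsilon+\epsilon_{\rm syn})\qquad(r\le s).\tag{2}$$

**Step 2: the trained score.** Put $\Sigma=\sum_s(u_s+v_s)\le2kM^{k-2}$. The joint densities of $\overline P_{\mathbf a}$ at the two labels are
$$m_+=\Sigma^{-1}\sum_su_sg_{s+},\qquad m_-=\Sigma^{-1}\sum_sv_sg_{s-}.$$
Let $\hat m_+=f(m_++m_-)$, $\hat m_-=(1-f)(m_++m_-)$ and $d_\pm=(\sqrt{m_\pm}-\sqrt{\hat m_\pm})^2$. Squared Hellinger distance is at most KL divergence, so $\int(d_++d_-)\le\epsilon_{\rm fit}$.

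Accept in group $s$ when $f/(1-f)\ge t_s:=M^{2s-k-1}$. On the rejection set,
$$m_+\le2\hat m_++2d_+\le2t_s\hat m_-+2d_+\le4t_sm_-+4\max(1,t_s)(d_++d_-).$$
Since $\max(1,t_s)/u_s\le M$, on that set
$$g_{s+}\le\sum_rb_rg_{r-}+4\Sigma M(d_++d_-),\qquad b_r:=4t_sv_r/u_s .$$

**Step 3: cell errors.** The rejection set therefore has $Q_{s+}$-probability at most
$$\sum_r\int g_{s+}\wedge(b_rg_{r-})+8kM^{k-1}\epsilon_{\rm fit}.$$
For $r>s$ we have $b_r=4M^{s-r}$, and these terms total at most $4/(M-1)$. For $r\le s$ we have $b_r\le4M^{k-1}$, and we use (2). Returning to $P_{s+}$ costs $\epsilon_{\rm syn}$, so
$${\rm FNR}_s\le\frac4{M-1}+8k^2M^{k-1}\rho^k+\epsilon_{\rm syn}\le\frac{8\rho}{1-2\rho}+18\rho+\rho^2\le27\rho .$$
Here we used $8k^2/2^{k-1}\le18$.

Reversing the groups and exchanging the labels preserves (2) and the ladder, and $1/t_s=t_{k+1-s}$. The same bound thus holds for ${\rm FPR}_s$. Lemma 2(a) gives the first claim.

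**Step 4: empirical thresholds.** The rules $\mathbf 1\{f>t\}+w\mathbf 1\{f=t\}$, with $w\in[0,1]$, are totally ordered. In each group choose the smallest one whose empirical true positive rate is at least $(1-27\rho-\alpha)_+$. Its empirical rate equals this value.

The Dvoretzky–Kiefer–Wolfowitz inequality states that $\Pr(\sup|F_n-F|>\alpha)\le2e^{-2n\alpha^2}$ (Massart, 1990). So with probability at least $1-\delta$, all empirical true positive rates of such rules are within $\alpha$ of the truth. This bounds the disparity and the false negative rates. On the same event, the rule of Step 2 meets the empirical requirement. The chosen rule is no larger, so ${\rm FPR}_s\le27\rho$. ∎

#### Proof of Theorems 2 and 3

The upper bounds in Theorem 2 follow from Theorem 1 with $f=\eta_{\mathbf a}$, taking $\rho=\sqrt{\epsilon+\epsilon_{\rm syn}}$ when $k=2$. The size is at most $M^{k-2}\le B$. If $\rho>1/54$, use a constant rule. If $\rho=0$, let the parameter in Theorem 1 tend to zero. We turn to the lower bounds.

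**Step 1: the distribution.** Fix $\rho_0\in(0,1]$ and put
$$\gamma=\frac{\rho_0}{128e},\qquad m=2\log\frac1{2\gamma}=2\log\frac{64}{\rho_0}+2 .$$
Then $m\gamma\le1/e$. The feature space consists of disjoint copies $\mathcal X_s^+,\mathcal X_s^-$ of $[0,m]$ for $s\in[k]$, with coordinate $z$, and two atoms $o_+,o_-$. Define $P^0$ as follows.

- $P^0_{r+}$ has density $\gamma$ on $\mathcal X_r^+$ and density $\frac12 2^{r-s}e^{-z}$ on $\mathcal X_s^-$ for each $s>r$. Its remaining mass is at $o_+$.
- $P^0_{r-}$ has density $\gamma$ on $\mathcal X_r^-$ and density $\frac12 2^{s-r}e^{-z}$ on $\mathcal X_s^+$ for each $s<r$. Its remaining mass is at $o_-$.

All cells have probability $1/(2k)$. Let $R$ equal $s$ on $\mathcal X_s^+$, $s-1$ on $\mathcal X_s^-$, $k$ at $o_+$ and $0$ at $o_-$. The rules $\mathbf 1\{R\ge s\}$ make no errors, so $P^0\in\mathcal P_k(0)$.

Let $\Lambda_\pm$ have density $e^{-z}/(2k)$ on every $\mathcal X_s^\mp$, with its remaining mass at $o_\pm$. Put $P^\theta_{s\pm}=(1-\theta)P^0_{s\pm}+\theta\Lambda_\pm$. By Lemma 2(a), $P^\theta\in\mathcal P_k(\theta)$ for $\theta\le1/2$.

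**Step 2: the error in one group.** Suppose that the positive and negative training measures are proportional, with a common factor, to
$$\sum_ru_rP^0_{r+}+\lambda_+\Lambda_+\qquad\text{and}\qquad\sum_rv_rP^0_{r-}+\lambda_-\Lambda_- ,$$
where $u_r,v_r>0$ and $\lambda_\pm\ge0$ are now arbitrary. Define
$$A_s=\sum_{r<s}2^{r-s}u_r+\frac{\lambda_+}k,\qquad D_s=\sum_{r>s}2^{s-r}v_r+\frac{\lambda_-}k .$$
The odds of the regression function are $A_se^{-z}/(2\gamma v_s)$ on $\mathcal X_s^-$ and $2\gamma u_se^z/D_s$ on $\mathcal X_s^+$.

Whenever the denominators are positive, put
$$x_s=\log\frac{2A_{s+1}}{A_s},\qquad y_s=\log\frac{2D_{s-1}}{D_s}.$$
Since $2A_{s+1}\ge A_s+u_s$, we have $x_s\ge0$ and $x_s\ge\log(u_s/A_s)$. Likewise $y_s\ge0$ and $y_s\ge\log(v_s/D_s)$.

Suppose $A_s,D_s>0$, and threshold the odds of group $s$ at $t\in(0,\infty)$. On $\mathcal X_s^-$, the points with $z<z_1:=\log\frac{A_s}{2\gamma v_st}$ are accepted. On $\mathcal X_s^+$, the points with $z<z_2:=\log\frac{tD_s}{2\gamma u_s}$ are rejected. These two sets have total length at least $\min(m,z_1+z_2)$, and $z_1+z_2\ge m-x_s-y_s$. Therefore, under $P^0$,
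$${\rm FNR}_s+{\rm FPR}_s\ge\gamma(m-x_s-y_s).\tag{3}$$
The thresholds $0$ and $\infty$ misclassify a whole interval, so they also satisfy (3). Every threshold rule is a mixture of deterministic ones, so (3) holds for all of them.

Suppose we find a set of groups $G$ with
$$\frac1{|G|}\sum_{s\in G}(x_s+y_s)\le2\log\frac{64}{\rho_0}.\tag{4}$$
Then (3) shows that the error under $P^0$ is at least $\gamma|G|/k$. We verify (4) in three settings by telescoping. The bounds for $y_s$ follow by symmetry.

**Step 3: error of the best score.** Let $\epsilon>0$. Take $P=P^\epsilon$, exact generators and $\rho_0=\epsilon^{1/k}$. Every allocation has $\lambda_+\ge\epsilon\sum_ru_r$. Hence $A_{k+1}/A_1\le1+k/(2\epsilon)\le k/\epsilon$, and
$$\sum_{s=1}^kx_s\le k\log2+\log(k/\epsilon)\le k\log(4/\rho_0).$$
So (4) holds with $G=[k]$. Since $P\ge P^0/2$, the error under $P$ is at least $\gamma/2$.

**Step 4: size.** Let $k\ge3$ and $B<\infty$. Take $P=P^0$, exact generators and $\rho_0=B^{-1/(k-2)}$. Scale the measures so that each real cell has mass one. Then $u_r\ge1$ and $\sum_ru_r\le2kB$, so $A_2\ge1/2$ and $A_k\le kB$. As $2k\le6^{k-2}$,
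$$\sum_{s=2}^{k-1}x_s\le(k-2)\log2+\log(2kB)\le(k-2)\log(12/\rho_0).$$
So (4) holds with $G=\{2,\dots,k-1\}$, and the error is at least $\gamma/3$.

**Step 5: generator error.** Let $k\ge3$ and $\theta=\epsilon_{\rm syn}>0$. Take $P=P^0$, generators $P^\theta_c$ and $\rho_0=\theta^{1/k}$. In the scaling of Step 4, let $U$ and $V$ be the total synthetic masses of the positive and negative cells. Then
$$A_1=\theta U/k,\qquad A_2\ge1/2,\qquad A_{k+1}\le1+U .$$
There are two cases.

- If $U\ge1$, then $A_{k+1}/A_1\le2k/\theta$, so $\sum_{s=1}^kx_s\le k\log4+\log(1/\theta)$.
- If $U<1$, then $A_{k+1}/A_2\le4$, so $\sum_{s=2}^kx_s\le k\log4$.

Form $G$ from $[k]$ by deleting group $1$ if $U<1$, and group $k$ if $V<1$. With $i\in\{0,1,2\}$ deletions, the left side of (4) is at most
$$\frac{2k\log4+(2-i)\log(1/\theta)}{k-i}\le6\log4+\frac2k\log\frac1\theta=2\log\frac{64}{\rho_0}.$$
The error is again at least $\gamma/3$.

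Each of Steps 3–5 gives error at least $\rho_0/(384e)$. For $k\ge3$, $\rho$ is at most $2^{1/3}$ times the largest of the three values of $\rho_0$, and $2^{1/3}\cdot384e<1400$. For $k=2$, Step 3 suffices. This proves Theorem 2.

**Step 6: training error.** Take $P=P^0$, $\theta=\epsilon_{\rm fit}/2$ and $\rho_0=\theta^{1/k}$. Given $\mathbf a$, let $f$ be the regression function obtained by replacing each $P_c^0$ with $P^\theta_c$ and keeping the cell masses.

The new joint distribution is at least $(1-\theta)\overline P_{\mathbf a}$. By the chain rule for KL divergence, $\mathcal E_{\mathbf a}(f)\le-\log(1-\theta)\le\epsilon_{\rm fit}$. Steps 2 and 3, with $\theta$ in place of $\epsilon$, show that every threshold rule for $f$ has error at least $\gamma\ge\epsilon_{\rm fit}^{1/k}/1400$ under $P^0$. This proves Theorem 3. ∎

#### Proof of Theorem 4: lower bound on the advantage

Take the sets of Lemma 1, and let $g_c$ be the density of $P_c$. For a set of groups $G$, write $\Delta_G=\sum_{s\in G}(g_{s+}-g_{s-})$.

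**Lemma 3 (Dyadic selection).** *If an interval $I\subseteq[k]$ has at most $2^d-1$ elements, then some $G\subseteq I$ satisfies*
$$\int(\Delta_G)_+\ge\frac1{4d}\sum_{s\in I}\int_{H_s}(g_{s+}-g_{s-}).$$

**Step 1: blocks.** Put
$$d=2\lceil\log_2(2+\tau)\rceil+8,\qquad M=64d+1,\qquad L=\max\Bigl\{1,\Bigl\lfloor\frac{\log(1/\epsilon)}{\log(2M)}\Bigr\rfloor\Bigr\}.$$
Since $2^{d/2}\ge2+\tau$ and $2^{d/2}\ge2\log(2M)$,
$$\lceil k/L\rceil\le2\tau\log(2M)+1\le2^d-1 .$$
Split $[k]$ into at most $L$ consecutive blocks $I_l$, each with at most $\lceil k/L\rceil$ groups. Lemma 3 provides sets $G_l\subseteq I_l$ with
$$\sum_l\int(\Delta_{G_l})_+\ge\frac{k(1-2\epsilon)}{4d}\ge\frac k{8d}.\tag{5}$$

**Step 2: a ladder of blocks.** For $s\in G_l$, take $a_{s\pm}=\Gamma M^{\pm l}$ and threshold the odds at $M^{2l}$. Leave the other groups unaugmented and give them constant rules. We will let $\Gamma\to\infty$.

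Put $F_{l\pm}=\sum_{s\in G_l}g_{s\pm}$. The groups in $G_l$ accept exactly where $F_{l+}+U_l\ge F_{l-}+V_l$, with
$$U_l=\sum_{j\ne l}M^{j-l}F_{j+}+o(1),\qquad V_l=\sum_{j\ne l}M^{l-j}F_{j-}+o(1).$$
The $o(1)$ terms are the nonnegative contributions of the real data, and they vanish in $L^1$ as $\Gamma\to\infty$.

On the acceptance set $F_{l-}\le F_{l+}+U_l$, and on its complement $F_{l+}\le F_{l-}+V_l$. Since $\int F_{l+}\wedge F_{l-}=|G_l|-\int(\Delta_{G_l})_+$, we obtain
$$\sum_{s\in G_l}({\rm TPR}_s-{\rm FPR}_s)\ge\int(\Delta_{G_l})_+-\int F_{l-}\wedge U_l-\int F_{l+}\wedge V_l.\tag{6}$$

**Step 3: interference between blocks.** If $L=1$, the last two terms of (6) are $o(1)$. Let $L\ge2$, so that $(2M)^L\epsilon\le1$.

The blocks $j<l$ contribute at most $k/(M-1)$ to $\sum_l\int F_{l-}\wedge U_l$. For the blocks $j>l$, put $H=H_{\max I_l}$. By nesting,
$$\int F_{l-}\wedge\sum_{j>l}M^{j-l}F_{j+}\le\int_HF_{l-}+M^{L-1}\sum_{j>l}\int_{H^c}F_{j+}\le2kM^{L-1}\epsilon .$$
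Summing over $l$ gives at most $2kL/(2^LM)\le k/M$. The terms with $V_l$ are symmetric.

The total loss in (6) is thus at most $4k/(M-1)+o(1)=k/(16d)+o(1)$. By (5), Lemma 2(b) and (1), we conclude that $\frac12-W_k(\epsilon)\ge1/(64d)$. ∎

#### Proof of Theorem 4: upper bound on the advantage

Write $\mathsf H$ for Shannon entropy and $\mathcal I$ for mutual information. For an integer $2\le n\le k$, let $h(u)=e^{-|u|/n}/u$ for integers $u\ne0$, and let $h(0)=0$.

**Lemma 4 (Entropy bound).** *If $\pi$ is a probability vector supported in an interval of $n$ integers, then $\|h*\pi\|_1\le C(1+\log n-\mathsf H(\pi))$.*

**Step 1: the kernel.** Put $Z=\sum_{u\ge1}h(u)=-\log(1-e^{-1/n})$, so that $\log n\le Z\le\log(n+1)$. Let $K(u)=h(u)\mathbf 1\{u\ge1\}/Z$. Then $K(u)-K(-u)=h(u)/Z$, and
$$\sum_{s=1}^k\Bigl(1-\sum_{j=1}^kK(j-s)\Bigr)\le\sum_{u\ge1}uK(u)\le\frac nZ\le\frac kZ.\tag{7}$$
In both constructions below, the missing mass of $P_{s\pm}$ is placed at an atom $o_\pm$. The benchmark score accepts $o_+$ and rejects $o_-$ in every group. The allocation and the maps $\psi_s$ are arbitrary, and $\eta=\eta_{\mathbf a}$.

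**Step 2: a distribution for the $\log\log\tau$ bound.** The bound is trivial for $\tau<16$, so let $n=\lfloor\tau\rfloor\ge16$. On $[k]\times[0,1]$, take the densities
$$g_{s+}(j,z)=e^{-z/Z}\Bigl[(1-\epsilon)K(j-s)+\frac\epsilon k\Bigr],\qquad g_{s-}(j,z)=(1-\epsilon)K(s-j)+\frac\epsilon k .$$
The rules $\mathbf 1\{j>s\}$ have cell errors at most $\epsilon$, so $P\in\mathcal P_k(\epsilon)$ by Lemma 2(a).

The log-odds of $\eta$ equal $F(j)-z/Z$, where
$$F(j)=\log\frac{\sum_s\zeta_{s+}g_{s+}(j,0)}{\sum_s\zeta_{s-}g_{s-}(j,0)}.$$
Let $(J,z)$ be uniform on $[k]\times[0,1]$. Cut $[k]$ into $\lceil k/n\rceil$ consecutive windows of length at most $n$, and let $\Omega$ be the window containing $J$. Let $\pi$ be the conditional law of $J$ given $(\eta,\Omega)$.

By (7), $\sum_sP_{s+}(o_+)\le2k/Z$. Also $g_{s+}-g_{s-}\le(1-\epsilon)h(j-s)/Z$. Hence
$$\frac1k\sum_s({\rm TPR}_s-{\rm FPR}_s)\le\frac2Z+\frac{1-\epsilon}Z\,\mathbb E\sum_s\psi_s(\eta)h(J-s)\le\frac{2+\mathbb E\|h*\pi\|_1}Z .$$
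Since $\mathsf H(J\mid\Omega)\ge\log k-\log\lceil k/n\rceil\ge\log(n/2)$, Lemma 4 gives
$$\frac1k\sum_s({\rm TPR}_s-{\rm FPR}_s)\le\frac CZ\bigl(1+\mathcal I(J;\eta\mid\Omega)\bigr).\tag{8}$$

**Step 3: the score varies little within a window.** For $0\le i\le n$ we have $K(u+i)\ge K(u)/(e(n+1))$. So $F$ decreases by at most $b:=2+2\log(n+1)$ over any stretch of at most $n$ steps. The terms $\epsilon/k$ give $F(k)-F(1)\le2\log(k/\epsilon)$.

Let a window start at $j$ and the next start at $j'$, with $j'=k$ for the last window. On this window $F$ lies between $F(j)-b$ and $F(j')+b$. Telescoping bounds the mean oscillation of $F$:
$$\mathbb E\,{\rm osc}_\Omega F\le\frac nk\Bigl(2\log\frac k\epsilon+2b\Bigl\lceil\frac kn\Bigr\rceil\Bigr)\le2+2\log n+4b\le C\log n .$$
Here we used $n\log(1/\epsilon)\le k$ and $(\log k)/k\le(\log n)/n$.

Given $J$, the log-odds are uniform on an interval of length $1/Z$. Given $\Omega$, they lie in an interval of length ${\rm osc}_\Omega F+1/Z$. Comparing differential entropies and applying Jensen's inequality,
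$$\mathcal I(J;\eta\mid\Omega)\le\mathbb E\log(1+Z\,{\rm osc}_\Omega F)\le C\log\log n .$$
With (8) and (1), the advantage is at most $C\log\log n/\log n$.

**Step 4: a distribution for the $\log(1/\epsilon)$ bound.** Now take $n=k$. We hide the informative position among weaker independent copies of itself.

Let $J_0,J_1,\dots$ be uniform on $[k]$, and let $U_1,U_2,\dots$ be uniform on $[0,2]$, all independent. The feature is this whole sequence. Put
$$w_0=1-\epsilon,\qquad w_i=\theta_iU_i,\qquad\theta_i=\frac{\epsilon}{i(i+1)}\quad(i\ge1).$$
With respect to the law of the sequence, take the densities
$$g_{s+}=k\sum_{i\ge0}w_iK(J_i-s),\qquad g_{s-}=k\sum_{i\ge0}w_iK(s-J_i).$$
Since $\sum_{i\ge1}\mathbb Ew_i=\epsilon$, these have mass at most one. The rules $\mathbf 1\{J_0>s\}$ have cell errors at most $\epsilon$, so $P\in\mathcal P_k(\epsilon)$.

Off the atoms, $\eta$ is a function of the vector
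$$T=\sum_{i\ge0}w_i\,\phi(J_i)\in\mathbb R^2,\qquad \phi(j)=\Bigl(\sum_s\zeta_{s+}K(j-s),\ \sum_s\zeta_{s-}K(s-j)\Bigr).$$
By (7),
$$\frac1k\sum_s({\rm TPR}_s-{\rm FPR}_s)\le\frac1Z+\frac1Z\sum_{i\ge0}\mathbb E\Bigl[w_i\sum_s\psi_s(\eta)h(J_i-s)\Bigr].\tag{9}$$

**Step 5: later positions mask earlier ones.** Fix $i$ and write $\phi_l=\phi(J_l)$. Choose $l,l'>i$ to maximize $|\det(\theta_l\phi_l,\theta_{l'}\phi_{l'})|$, breaking ties lexicographically. The maximum is positive almost surely, because $\phi(1)$ and $\phi(k)$ are linearly independent. It is attained because $\theta_l\to0$.

By Cramer's rule, every $\theta_a\phi_a$ with $a>i$ has coordinates in $[-1,1]$ in this basis. This is the barycentric spanner argument of Awerbuch and Kleinberg (2008). Let $\xi$ be the coordinate vector of $w_i\phi_i$ in the same basis.

Let $\mathcal G$ be generated by all the variables except $J_i,U_l,U_{l'}$. Given $\mathcal G$, these three are independent and uniform, and observing $T$ is equivalent to observing $\xi+(U_l,U_{l'})$. Bound the differential entropy of this vector by its cross-entropy with the density $\frac14(1+|t_1|)^{-2}(1+|t_2|)^{-2}$. Subtracting the entropy $2\log2$ of the noise gives
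$$\mathcal I(J_i;T\mid\mathcal G)\le4\,\mathbb E\log(3+\|\xi\|_\infty).\tag{10}$$

Let $N\ge1$ be the least integer such that $\phi_i$ is a linear combination of at most two of $\phi_{i+1},\dots,\phi_{i+N}$, with coefficients in $[-1,1]$. In any finite list of planar vectors, a maximum-volume basis of their span represents all the others in this way. So at most two entries of the list lack such a representation.

Exchangeability now gives $\Pr(N>q)\le2/(q+1)$ for every $q\ge1$, and hence $\mathbb E\log(1+N)\le C$. Moreover,
$$\|\xi\|_\infty\le\frac{2w_i}{\theta_{i+N}}\le\frac{4(1+N)^2}\epsilon .$$
By (10), $\mathcal I(J_i;T\mid\mathcal G)\le C\log(1/\epsilon)$.

The weight $w_i$ is $\mathcal G$-measurable. Apply Lemma 4 to the conditional law of $J_i$ given $(T,\mathcal G)$. It bounds the $i$-th expectation in (9) by $C\|w_i\|_\infty\log(1/\epsilon)$. Since $\sum_i\|w_i\|_\infty\le2$, the advantage is at most $C\log(1/\epsilon)/\log k$. Finally, $\tau\le k$ gives $\log(2+\tau)\le2\log k$. ∎

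### A.2 Proof of Technical Lemmas

**Proof of Lemma 1.** Take a score and a threshold rule with error at most $\epsilon$, and write $\psi_s(R)=\int_0^1\mathbf 1\{\psi_s(R)>w\}\,dw$. For each $s$, some $w$ gives a set $H_s=\{\psi_s(R)>w\}$ whose value of ${\rm FNR}_s+{\rm FPR}_s$ is at most that of the original rule. Each $H_s$ is the preimage under $R$ of an upper set of the real line. These sets are totally ordered by inclusion. ∎

**Proof of Lemma 2.** For (a), multiply $\psi_s$ by $(1-\varphi)/{\rm TPR}_s\le1$.

For (b), use the constant $1/2$ if ${\rm TPR}_s\le{\rm FPR}_s$. Otherwise use $\psi_s/(2\,{\rm TPR}_s)$ when ${\rm TPR}_s\ge1/2$, and $1-(1-\psi_s)/(2\,{\rm FNR}_s)$ when ${\rm TPR}_s<1/2$. Every true positive rate becomes $1/2$. In the last two cases, ${\rm TPR}_s-{\rm FPR}_s$ is multiplied by at least $1/2$. ∎

**Proof of Lemma 3.** Number the groups of $I$ from $1$, and let $j(x)$ count those with $x\in H_s$. Then $x\in H_s$ if and only if $s-1<j(x)$.

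Write both numbers with $d$ binary digits. The inequality holds if and only if there is a string $\sigma$, necessarily unique, such that $s-1$ begins with $\sigma0$ and $j(x)$ begins with $\sigma1$. Let $G_\sigma$ and $E_\sigma$ be the corresponding sets of groups and of points. Then
$$\sum_{s\in I}\int_{H_s}(g_{s+}-g_{s-})=\sum_{i=0}^{d-1}\sum_{|\sigma|=i}\int_{E_\sigma}\Delta_{G_\sigma}.$$
For fixed $i$, the $G_\sigma$ are disjoint and so are the $E_\sigma$. With independent random signs $\varepsilon_\sigma$, the inner sum equals
$$\mathbb E\int\Bigl(\sum_\sigma\varepsilon_\sigma\Delta_{G_\sigma}\Bigr)\Bigl(\sum_\sigma\varepsilon_\sigma\mathbf 1_{E_\sigma}\Bigr)\le2\max_{G\subseteq I}\|\Delta_G\|_1=4\max_{G\subseteq I}\int(\Delta_G)_+ ,$$
where the last equality uses $\int\Delta_G=0$. ∎

**Proof of Lemma 4.** This is a form of Zygmund's $L\log L$ inequality, and we follow the extrapolation argument of Yano (1951).

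For $1<p\le2$, convolution with $\mathbf 1\{u\ne0\}/u$ has norm at most $C/(p-1)$ on $\ell^p(\mathbb Z)$. This is M. Riesz's theorem; the exact norm is given by Bañuelos and Kwaśnicki (2019). The function $e^{-|u|/n}$ is the characteristic function of a Cauchy law. So $h$ is an average of modulations of that kernel and obeys the same bound.

Let $I$ be the supporting interval enlarged by $n$ on each side. The part of $\|h*\pi\|_1$ outside $I$ is at most $\sum_{|u|>n}|h(u)|\le2$.

Let $\pi_1$ be the restriction of $\pi$ to $\{n\pi\le e\}$. For $i\ge2$, let $\pi_i$ be its restriction to $\{e^{i-1}<n\pi\le e^i\}$. Put $m_i=\|\pi_i\|_1$. With $p=1+1/i$, Hölder's inequality gives
$$\|h*\pi_i\|_{\ell^1(I)}\le Ci\,(3n)^{1/(i+1)}\|\pi_i\|_p\le Ci\,(3e^i)^{1/(i+1)}m_i^{i/(i+1)}\le Ci\,(m_i+e^{-i}).$$
The last step follows by treating $m_i\ge e^{-(i+1)}$ and $m_i<e^{-(i+1)}$ separately.

Finally, since $x\log x\ge-1/e$,
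$$\sum_iim_i\le1+\sum_j\pi(j)\log^+(n\pi(j))\le1+e^{-1}+\log n-\mathsf H(\pi).$$
Summing over $i$ proves the lemma. ∎
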